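\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\af}{\alpha_{\mathrm f}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sq}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\rank}{rank}

\title{\bf Which Kneser, $q$-Kneser, and Paley Graphs Have Universally Additive Shannon Capacity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lavi and Sason proved that the Shannon capacity commutes with every polynomial in graphs if all but one of the graphs have capacity equal to their fractional independence number. They asked whether this condition is necessary when the remaining graph is arbitrary. We prove that it is necessary for all Kneser, $q$-Kneser, Paley, and tadpole graphs, and for all complements of line graphs. For example, for $n\ge 2k$, the capacity of the $q$-Kneser graph $\K_q(n,k)$ is additive with that of every graph if and only if $k$ divides $n$. The main tool applies to every graph whose capacity equals its independence number: if its capacity is additive with that of every graph, then the equations describing a clique that meets all maximum independent sets have a solution, possibly noncommutative, in every characteristic. The question remains open for arbitrary graphs.
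\end{abstract}

\section{Introduction}

The Shannon capacity $\Theta(\G)$ is the growth rate of the largest zero-error codes for a channel with confusion graph $\G$ \cite{Shannon}. Running two channels in parallel corresponds to the strong product $\G\boxtimes\HH$, and choosing one of them at each step corresponds to the disjoint union $\G+\HH$. The capacity need not be multiplicative under the first operation \cite{Haemers} or additive under the second \cite{Alon}. For any given pair of graphs, the two properties are equivalent \cite{Schrijver23,WZ}.

Let $\af$ denote the fractional independence number. Lavi and Sason \cite[Theorem~3.3]{LS} proved that if $\Theta(\G_i)=\af(\G_i)$ for $i=1,\dots,\ell$, then
\begin{align}\label{eq:poly}
\Theta\bigl(h(\G_1,\dots,\G_\ell,\HH)\bigr)=h\bigl(\Theta(\G_1),\dots,\Theta(\G_\ell),\Theta(\HH)\bigr)
\end{align}
for every graph $\HH$ and every nonzero polynomial $h$ with nonnegative integer coefficients. They asked about the converse \cite[Section~8, item~4]{LS}. In terms of
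\begin{align*}
\Lambda(\G)\triangleq\sup_{\HH}\frac{\Theta(\G\boxtimes\HH)}{\Theta(\HH)},
\end{align*}
their question is whether $\Lambda(\G)=\Theta(\G)$ implies $\Theta(\G)=\af(\G)$.

The analogous statement for the independence number is a theorem of Rosenfeld and Hales \cite{Rosenfeld,Hales}. The results of Ac\'in, Duan, Roberson, Sainz, and Winter \cite{Acin} give $\vartheta\le\Lambda\le\af$, where $\vartheta$ is the Lov\'asz function, and they asked whether $\Lambda=\af$ always holds. Chen et al.\ \cite[Sections~25--27]{Chen} evaluate $\Lambda$ for graphs defined on a circle and give equivalent forms of the general question, which they leave open. We claim no priority where our results specialize to odd cycles.

The bound $\Lambda\ge\vartheta$ settles the question for every graph with $\Theta<\vartheta$. It gives no information when $\Theta=\vartheta<\af$, which is the typical situation for Kneser graphs \cite{Lovasz}, $q$-Kneser graphs \cite{LS}, and Paley graphs. This paper proves the converse for these and several other families, though not for all graphs. Its sections are as follows.
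\begin{itemize}
\item Section~\ref{sec:prelim} collects the known results that are used.
\item Section~\ref{sec:triangular} constructs auxiliary graphs $\HH$ from matrices of small rank. It yields $\Lambda=\af$ for tadpole graphs and complements of line graphs.
\item Section~\ref{sec:ring} proves an algebraic necessary condition for the equality $\Lambda(\G)=\alpha(\G)$ (Theorem~\ref{thm:ring}).
\item Section~\ref{sec:kneser} determines the Kneser and $q$-Kneser graphs with $\Lambda=\Theta$. For generalized Kneser graphs on a sufficiently large ground set, this equality is shown to be equivalent to the existence of a Steiner system.
\item Section~\ref{sec:paley} shows that a Paley graph has $\Lambda=\Theta$ exactly when its order is a square.
\item Section~\ref{sec:main} concludes that, for all these families, the condition of Lavi and Sason is both necessary and sufficient (Theorem~\ref{thm:main}).
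\item Section~\ref{sec:outlook} lists what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic properties}

Graphs are finite and simple, and have at least one vertex. We write $x\sim y$ for adjacent vertices, $x\simeq y$ for equal or adjacent vertices, and $[n]=\{1,\dots,n\}$. The independence and clique numbers are $\alpha$ and $\omega$, the $k$th strong power is $\G^k$, and $\Theta(\G)=\sup_k\alpha(\G^k)^{1/k}$. The number $\af(\G)$ is the least total weight of a fractional cover of the vertices by cliques. For a vertex-transitive graph on $n$ vertices, it equals $n/\omega(\G)$ \cite{SU}. The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$, and $v_p$ is the $p$-adic valuation. Rings are associative and unital, and the characteristic of a ring is the additive order of $1$.

By \cite{Hales,Acin}, and by removing one factor $\G$ at a time,
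\begin{align}\label{eq:basic}
\alpha(\G)\le\Theta(\G)\le\Lambda(\G)\le\af(\G),\qquad \Lambda(\G^k)\le\Lambda(\G)^k.
\end{align}

\begin{definition}
A graph $\G$ is {\em $\Theta$-universal} if $\Lambda(\G)=\Theta(\G)$, that is, if $\Theta(\G\boxtimes\HH)=\Theta(\G)\Theta(\HH)$ for every graph $\HH$.
\end{definition}

By \cite{Schrijver23,WZ}, it is equivalent to require $\Theta(\G+\HH)=\Theta(\G)+\Theta(\HH)$ for every $\HH$. By \eqref{eq:basic}, every graph with $\Theta=\af$ is $\Theta$-universal.

\subsection{Graph families}

The Kneser graph $\K(n,r)$, with $n\ge2r$, has the $r$-subsets of $[n]$ as vertices, and disjoint sets are adjacent. In the generalized Kneser graph $\K(n,r,s)$, with $1\le s<r$, two $r$-subsets are adjacent if they share fewer than $s$ elements. The $q$-Kneser graph $\K_q(n,k)$, with $n\ge2k$, has the $k$-dimensional subspaces of $\F_q^n$ as vertices, and subspaces with trivial intersection are adjacent. For a prime power $q\equiv1\pmod4$, the Paley graph $P(q)$ joins two elements of $\F_q$ if their difference is a nonzero square. Two adjacent vertices of $P(q)$ have $(q-5)/4$ common neighbors. All of these graphs are vertex-transitive. The tadpole graph $\mathrm T(k,\ell)$ is a $k$-cycle joined by an edge to an end of a path on $\ell$ vertices.

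\begin{theorem}\label{thm:known}
The following values are known.
\begin{enumerate}
\item {\em \cite{Lovasz}} For $\K(n,r)$, $\Theta=\alpha=\binom{n-1}{r-1}$. For $P(q)$, $\Theta=\sqrt q$.
\item {\em \cite[Section~6]{LS}} For $\K_q(n,k)$, $\Theta=\alpha=\gb{n-1}{k-1}$.
\item {\em \cite{Schrijver81}} For $\K(n,r,s)$, with $n$ sufficiently large in terms of $r$ and $s$, $\Theta=\alpha=\binom{n-s}{r-s}$.
\end{enumerate}
\end{theorem}

\section{Auxiliary graphs from triangular matrices}\label{sec:triangular}

\begin{definition}
Let $T$ be an $L\times L$ matrix in which each index $i\in[L]$ is labeled by a vertex $\pi(i)$ of $\G$. Labels may repeat. The matrix is {\em $\G$-triangular} if its diagonal entries are nonzero and
\begin{align*}
T_{ij}=0\quad\text{whenever } i>j \text{ and } \pi(i)\simeq\pi(j).
\end{align*}
\end{definition}

The next lemma is assembled from known ideas. It uses the diagonal independent set in the product of a graph and its complement, the rank argument of Haemers \cite{Haemers}, and the restriction to words of one type, as in the theory of Sperner capacity \cite{CFGLS,GKV}. The weighted rank count in its second part is a $p$-adic counterpart of the Schatten-norm bounds in \cite{Li}.

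\begin{lemma}\label{lem:partner}
Let $T$ be a $\G$-triangular matrix of order $L\ge1$.
\begin{enumerate}
\item If $T$ has entries in a field, then $\Lambda(\G)\ge L/\rank T$.
\item Suppose that $T=T_0+p^bT_1$, where $p$ is prime, $b$ is a positive integer, and $T_0,T_1$ are integer matrices with $\rank T_0\le d$ and $\rank T_1\le1$. Let $\nu=v_p\bigl(\prod_iT_{ii}\bigr)$. Then
\begin{align*}
\Lambda(\G)\ge\frac{L\,t^{\nu/L}}{d+t^b}\qquad\text{for all }t\in(0,1].
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=jL$ for a positive integer $j$, and let $\Omega\subseteq[L]^m$ be the set of words that contain each index exactly $j$ times. Then $|\Omega|^{1/m}\to L$ as $j\to\infty$. Define a graph $\HH$ on $\Omega$ in which distinct words $u,w$ are {\em nonadjacent} exactly when $\pi(u_i)\simeq\pi(w_i)$ for all $i\in[m]$. The pairs $(\pi(u),u)$ with $u\in\Omega$ form an independent set in $\G^m\boxtimes\HH$. Hence, by \eqref{eq:basic},
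\begin{align}\label{eq:omega}
|\Omega|\le\Lambda(\G)^m\,\Theta(\HH).
\end{align}

Distinct words $u,w\in\Omega$ have the same sum of entries, so $u_i>w_i$ for some $i$. If they are nonadjacent in $\HH$, it follows that $(T^{\otimes m})_{uw}=0$. Every diagonal entry of $T^{\otimes m}$ on $\Omega$ equals $\delta=(\prod_iT_{ii})^j$. An independent set of size $N$ in $\HH^n$ therefore determines a principal submatrix $\delta^n\mathbf I_N$ of $T^{\otimes mn}$.

In the first case, $N\le(\rank T)^{mn}$, and so $\Theta(\HH)\le(\rank T)^m$.

In the second case, expand $T^{\otimes mn}=\sum_{A\subseteq[mn]}p^{b|A|}T_A$, where $T_A$ is the tensor product with factors $T_1$ in the positions of $A$ and $T_0$ elsewhere. It is an integer matrix of rank at most $d^{\,mn-|A|}$. Put $e=v_p(\delta^n)=\nu jn$. On the principal submatrix above, the terms with $b|A|\le e$ add up to $\delta^n\mathbf I_N-p^{e+1}Z$ for an integer matrix $Z$. After division by $p^e$, this is a nonzero scalar matrix modulo $p$, so it has rank $N$. Thus
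\begin{align*}
N\le\sum_{A:\;b|A|\le e}d^{\,mn-|A|}\le\sum_At^{\,b|A|-e}\,d^{\,mn-|A|}=t^{-e}(d+t^b)^{mn},
\end{align*}
which gives $\Theta(\HH)\le\bigl(t^{-\nu/L}(d+t^b)\bigr)^m$.

In both cases, substitute into \eqref{eq:omega}, take $m$th roots, and let $j\to\infty$.
\end{proof}

The average size of $N$ independent sets is a trivial lower bound on $\Lambda$. Under a divisibility condition, the denominator $N$ can be lowered by one.

\begin{theorem}\label{thm:cut}
Let $I_1,\dots,I_N$ be independent sets in $\G$, not all empty, and let $d(x)$ be the number of them that contain $x$. If a prime $p$ divides every $d(x)$ and does not divide $N$, then
\begin{align*}
\Lambda(\G)\ge\frac1{N-1}\sum_{i=1}^N|I_i|.
\end{align*}
\end{theorem}

\begin{proof}
Work in $\F_p^N$, and let $\sigma$ be the sum of the coordinates. For each $x$ with $d(x)>0$, let $U_x$ be the space of vectors supported on $A_x=\{i:x\in I_i\}$. We have $d(x)\ge2$, and the indicator vector $\mathbf 1_{A_x}$ lies in the kernel of $\sigma$. Hence $U_x$ has a basis $u_{x,1},\dots,u_{x,d(x)}$ with
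\begin{align*}
\sigma(u_{x,1})=1,\qquad\sigma(u_{x,i})=0\ \text{ for } i\ge2,\qquad u_{x,d(x)}=\mathbf 1_{A_x}.
\end{align*}
Let $(w_{x,j})_j$ be the dual basis of $U_x$ for the standard bilinear form. Then $\sigma(w_{x,j})=u_{x,d(x)}^{\mathrm T}w_{x,j}$ is $1$ for $j=d(x)$, and $0$ otherwise. Label the index $(x,i)$ by $x$, and set
\begin{align*}
T_{(x,i),(y,j)}=u_{x,i}^{\mathrm T}\bigl(\mathbf I-N^{-1}\mathbf J\bigr)w_{y,j}
=u_{x,i}^{\mathrm T}w_{y,j}-N^{-1}\sigma(u_{x,i})\,\sigma(w_{y,j}).
\end{align*}
Adjacent vertices have disjoint sets $A_x$. So, for $x\simeq y$, the first term on the right is $1$ if $(x,i)=(y,j)$, and $0$ otherwise. The second term vanishes unless $i=1$ and $j=d(y)\ge2$. If all indices of the form $(x,1)$ are listed first, then $T$ is $\G$-triangular. Its order is $\sum_xd(x)=\sum_i|I_i|$. Its rank is at most $N-1$, because $\mathbf I-N^{-1}\mathbf J$ annihilates the all-ones vector. Lemma~\ref{lem:partner} completes the proof.
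\end{proof}

\begin{corollary}\label{cor:nogap}
If $\G$ is the complement of the line graph of a loopless multigraph, or a tadpole graph, then $\Lambda(\G)=\af(\G)$.
\end{corollary}

\begin{proof}
In the first case, the cliques of $\G$ are the matchings of the multigraph. By Edmonds' matching polytope theorem \cite{Edmonds} (see \cite[Chapter~4]{SU}), $\af(\G)$ is the maximum of the largest degree $\Delta$ and of the numbers $2e(A)/(|A|-1)$. Here $A$ ranges over the vertex sets of odd size at least $3$, and $e(A)$ counts the edges inside $A$. Clearly $\Lambda(\G)\ge\alpha(\G)\ge\Delta$. Given $A$ with $e(A)>0$, take for each $v\in A$ the set of edges inside $A$ that are incident with $v$. Theorem~\ref{thm:cut} with $p=2$ gives $\Lambda(\G)\ge2e(A)/(|A|-1)$.

Now let $\G=\mathrm T(k,\ell)$. Unless $k=2s+1\ge5$ and $\ell$ is even, $\G$ is covered by $\alpha(\G)$ cliques \cite[Section~4]{LS}, and \eqref{eq:basic} applies. In the remaining case, $\af(\G)\le(k+\ell)/2$: give weight $\frac12$ to each edge of the cycle and weight $1$ to each edge of a perfect matching of the path. Take the $k$ rotations of an independent set of size $s$ in the cycle. To all but one of them, add the $\ell/2$ path vertices at even distance from the cycle. Then every $d(x)$ is $0$, $s$, or $2s$. Theorem~\ref{thm:cut}, with any prime $p\mid s$, gives $\Lambda(\G)\ge(ks+s\ell)/(2s)=(k+\ell)/2$.
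\end{proof}

\section{An algebraic necessary condition}\label{sec:ring}

\begin{definition}
A {\em ring clique} of $\G$ in a ring $R$ is a family of elements $e_x\in R$, one for each vertex, such that
\begin{align*}
e_x^2=e_x,\qquad e_xe_y=0\ \text{ if }x\not\simeq y,\qquad
\sum_{x\in I}e_x=1\ \text{ for every maximum independent set }I.
\end{align*}
\end{definition}

A ring clique in $\Z$ is the indicator of a clique that meets every maximum independent set. Such a clique exists when $\alpha(\G)=\af(\G)$, by complementary slackness. Relations of the same kind define the algebras of synchronous games \cite{HMPS}. The main result of this section derives the existence of ring cliques from the capacity alone.

\begin{theorem}\label{thm:ring}
If $\Lambda(\G)=\alpha(\G)$, then for every integer $m\ge2$, $\G$ has a ring clique in a ring of characteristic $m$. It also has a ring clique in a nonzero complex algebra.
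\end{theorem}

The proof turns any algebraic contradiction among these relations into a matrix to which Lemma~\ref{lem:partner} applies. Write $\alpha=\alpha(\G)$. Deleting the vertices that lie in no maximum independent set preserves the hypothesis, and a ring clique extends to them by zeros. So, until the end of the proof, we assume that every vertex lies in a maximum independent set.

\subsection{Networks}

Let $\W$ be the free abelian group whose basis consists of $1$ and all walks $x_1x_2\cdots x_k$ in $\G$, with $k\ge1$. To multiply two walks, compare the last vertex of the first with the first vertex of the second. If these are adjacent, concatenate the walks. If they are equal, concatenate and write that vertex once. Otherwise, the product is $0$. This makes $\W$ a ring with unit $1$. It is generated by the one-vertex walks $e_x$, which satisfy $e_x^2=e_x$, and $e_xe_y=0$ for $x\not\simeq y$. Let $\mathfrak a$ be the two-sided ideal generated by the elements $1-\sum_{x\in I}e_x$, where $I$ is a maximum independent set.

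\begin{definition}
A {\em network} of size $L\ge0$ is an integer matrix
\begin{align*}
\mathbf N=\begin{pmatrix}T&B\\ C&D\end{pmatrix}
\end{align*}
of order $L+1$, where $T$ is $\G$-triangular of order $L$ with all diagonal entries equal to $1$. Let $E=\mathrm{diag}(e_{\pi(1)},\dots,e_{\pi(L)})$. The {\em state} of $\mathbf N$ is the column $\xi\in\W^L$ satisfying
\begin{align}\label{eq:state}
E\xi=\xi,\qquad ET\xi=EB,
\end{align}
and the {\em value} of $\mathbf N$ is $D-C\xi\in\W$.
\end{definition}

The state exists and is unique. Indeed, $T_{ij}e_{\pi(i)}e_{\pi(j)}=0$ for $j<i$, so \eqref{eq:state} is equivalent to the recursion $\xi_i=e_{\pi(i)}\bigl(B_i-\sum_{j>i}T_{ij}\xi_j\bigr)$.

Let $\rho$ be the rank of $\mathbf N$, let $\rho'$ be its rank without the last column, and let $\rho''$ be its rank without the last row. The next proof uses the standard sum and product constructions for weighted automata (see \cite{BR}), and keeps track of these ranks.

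\begin{lemma}\label{lem:network}
Every element of $\W$ is the value of a network with $\rho'\le L/\alpha$, and of a network with $\rho''\le L/\alpha$. Every element of $\mathfrak a$ is the value of a network with $\rho\le L/\alpha$. In each case, $L$ can be taken divisible by $\alpha$.
\end{lemma}

\begin{proof}
Let $\mathbf N_1,\mathbf N_2$ be networks with states $\xi_1,\xi_2$ and values $Z_1,Z_2$. Define their sum and their product as
\begin{align*}
\begin{pmatrix}T_1&0&B_1\\0&T_2&B_2\\C_1&C_2&D_1+D_2\end{pmatrix},\qquad
\begin{pmatrix}T_1&B_1C_2&B_1D_2\\0&T_2&B_2\\C_1&D_1C_2&D_1D_2\end{pmatrix}.
\end{align*}
Both are networks of size $L_1+L_2$. Substitution into \eqref{eq:state} shows that their states are $(\xi_1,\xi_2)$ and $(\xi_1Z_2,\xi_2)$, so their values are $Z_1+Z_2$ and $Z_1Z_2$.

The sum is obtained by padding $\mathbf N_1$ and $\mathbf N_2$ with zeros and adding them. Thus $\rho,\rho',\rho''$ are subadditive under sums. In the product, deleting the first block column leaves rows that are linear combinations of the rows of $\mathbf N_2$. Deleting the middle block row leaves columns that are linear combinations of the columns of $\mathbf N_1$. Hence the product satisfies
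\begin{align}\label{eq:ranks}
\rho'\le\rho_1'+\rho_2',\qquad\rho''\le\rho_1''+\rho_2'',\qquad
\rho\le\min\{\rho_1'+\rho_2,\;\rho_1+\rho_2''\}.
\end{align}

Every integer is the value of a network of size $0$, for which $\rho'=\rho''=0$. Next, let $I$ be a maximum independent set, and let $T=\mathbf J$ have order $\alpha$, labeled by the vertices of $I$. This matrix is $\G$-triangular. For any $B,C,D$, the state is $\xi_i=B_ie_{\pi(i)}$, and the value is $D-\sum_iC_iB_ie_{\pi(i)}$. We use three choices.
\begin{itemize}
\item If $C$ is all ones, $-B$ is the unit vector at $x\in I$, and $D=0$, then the value is $e_x$ and $\rho'=1$.
\item The transpose of this network has value $e_x$ and $\rho''=1$.
\item If all entries are ones, then the value is $1-\sum_{x\in I}e_x$ and $\rho=1$.
\end{itemize}
The integers and the $e_x$ generate $\W$ under sums and products, which proves the first claim. Every element of $\mathfrak a$ is a sum of terms $Y(1-\sum_{x\in I}e_x)Y'$. Represent $Y$ by a network with $\rho'\le L/\alpha$ and $Y'$ by one with $\rho''\le L/\alpha$, and apply the last inequality in \eqref{eq:ranks} twice.
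\end{proof}

\subsection{Networks with an integer value}

If the value of a network is a nonzero integer, then its last row and column can be absorbed into the triangular part. The argument is a version of the reachable-subspace decomposition of a linear system \cite{Kalman}.

\begin{lemma}\label{lem:close}
Let $\mathbf N$ be a network of size $L$ whose value is a nonzero integer $c$. Let $S$ be the matrix of order $L+\alpha$ obtained by replacing the last row and the last column of $\mathbf N$ with $\alpha$ copies of each. Then there are unimodular integer matrices $P,Q$ such that $PSQ$ is $\G$-triangular for some labeling, and the product of its diagonal entries is $\pm c^\alpha$.
\end{lemma}

\begin{proof}
Label the $\alpha$ new indices by the vertices of a maximum independent set $I$. Write $T_{xy},S_{xy},B_x,C_x$ for the blocks determined by the labels. Each $T_{xx}$ is upper triangular with unit diagonal. All vector spaces below are over $\mathbb Q$.

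{\em Step 1: the coefficients of the state.}
Since $E\xi=\xi$, we can write $\xi=\sum_w\xi_w\,w$, where $w$ runs over walks, and $\xi_w$ is an integer vector supported on the indices labeled by the first vertex of $w$. Compare the coefficients of the walks $x$ and $xw$ in $ET\xi=EB$. This gives
\begin{align*}
T_{xx}\xi_x=B_x,\qquad T_{xx}\xi_{xw}+T_{xy}\xi_w=0\quad\text{if $w$ starts at $y\sim x$}.
\end{align*}
Since the value is $c$, we also have $D=c$ and $C\xi_w=0$ for all $w$. Let $X_x$ be the span of the vectors $\xi_w$ for which $w$ starts at $x$. Then
\begin{align}\label{eq:X}
B_x\in T_{xx}X_x,\qquad C_xX_x=0,\qquad T_{xy}X_y\subseteq T_{xx}X_x\quad(x\sim y).
\end{align}
In particular, $\det S_{xx}=D-C_xT_{xx}^{-1}B_x=c$ for $x\in I$, and $\det S_{xx}=1$ otherwise.

{\em Step 2: a chain of subspaces.}
Consider families $F=(F_x)$, where $F_x$ is a space of vectors supported on the indices of $S$ labeled by $x$. Sums and intersections are taken separately at each vertex. Call $F$ {\em stable} if $S_{xy}F_y\subseteq S_{xx}F_x$ whenever $x\sim y$. Let $K^j$ be the family spanned by the unit vectors of the first $j$ old indices, and let $O^i$ be the family spanned by those of the first $i$ new indices. Since $T$ is $\G$-triangular,
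\begin{align}\label{eq:K}
T_{xy}K_y^j\subseteq K_x^j=T_{xx}K_x^j\qquad(x\sim y).
\end{align}
The following families are stable.
\begin{enumerate}
\item $X\cap K^j$, for $0\le j\le L$. Since $C_yX_y=0$, the blocks $S_{xy}$ and $T_{xy}$ agree on $X_y$ for every $x$. Stability follows from \eqref{eq:X}, \eqref{eq:K}, and the invertibility of $T_{xx}$.
\item $X+O^i$, for $0\le i\le\alpha$. If $y\in I$ and $x\sim y$, then $x\notin I$. So $S_{xy}$ maps the new unit vector at $y$ to $B_x$, which lies in $S_{xx}X_x$.
\item $F=X+O^\alpha+K^j$, for $0\le j\le L$. By \eqref{eq:X} and \eqref{eq:K}, $S_{xy}F_y\subseteq T_{xx}(X_x+K_x^j)\oplus O_x^\alpha$ whenever $x\simeq y$. For $y=x$ this is an equality, because $S_{xx}$ is invertible and the dimensions agree.
\end{enumerate}
In the order listed, these families increase from zero to the whole space, and the total dimension grows by at most one at each step. Removing repetitions gives a chain of stable families $F^0\subset F^1\subset\dots\subset F^{L+\alpha}$. Let $\pi'(j)$ be the vertex at which $F^j$ differs from $F^{j-1}$.

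{\em Step 3: integral bases.}
Every complete flag of subspaces of $\mathbb Q^n$ has an adapted basis of $\Z^n$. Apply this at each vertex to choose integer vectors $\mathbf q_1,\dots,\mathbf q_{L+\alpha}$ such that, for all $x$ and $j$, the vectors $\mathbf q_i$ with $i\le j$ and $\pi'(i)=x$ form a basis of the integer points of $F_x^j$. Choose $\mathbf p_1,\dots,\mathbf p_{L+\alpha}$ in the same way for the spaces $S_{xx}F_x^j$. Let $Q$ have columns $\mathbf q_j$, and let $P^{-1}$ have columns $\mathbf p_j$. Both matrices are unimodular.

Put $x=\pi'(i)$ and $y=\pi'(j)$. The entry $(PSQ)_{ij}$ is the coefficient of $\mathbf p_i$ in $S_{xy}\mathbf q_j$. If $x\simeq y$, this vector lies in $S_{xx}F_x^j$, so the entry vanishes for $i>j$. Finally, the principal block of $PSQ$ labeled by $x$ is triangular and unimodularly equivalent to $S_{xx}$. The product of all diagonal entries is therefore $\pm\prod_x\det S_{xx}=\pm c^\alpha$.
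\end{proof}

\subsection{Proof of Theorem~\ref{thm:ring} and a consequence}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The images of the $e_x$ form a ring clique in $\W/(\mathfrak a+m\W)$. The characteristic $c$ of this ring divides $m$, with $c=1$ if the ring is zero. Suppose that $c<m$, and choose a prime $p$ with $a=v_p(c)<b=v_p(m)$.

Write $c=Z+mY$, with $Z\in\mathfrak a$ and $Y\in\W$. By Lemma~\ref{lem:network}, $Z$ is the value of a network of size $\alpha d_1$ with $\rho\le d_1$, and $Y$ is the value of a network of size $\alpha d_2$ with $\rho'\le d_2$. Multiply the last column of the second network by $m$, which changes its value to $mY$, and form the sum of the two networks. With $d=d_1+d_2$, the result has size $\alpha d$ and value $c$. As a matrix, it is an integer matrix of rank at most $d$ plus $p^b$ times an integer matrix of rank at most $1$.

This form is preserved by repeating rows and columns, and by multiplying by integer matrices. Lemma~\ref{lem:close} thus gives a $\G$-triangular matrix of this form, with order $\alpha(d+1)$ and with diagonal product of valuation $a\alpha$. By Lemma~\ref{lem:partner},
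\begin{align*}
\Lambda(\G)\ge\alpha\cdot\frac{(d+1)\,t^{a/(d+1)}}{d+t^b},\qquad t\in(0,1].
\end{align*}
At $t=1$, the fraction equals $1$ and its derivative is $(a-b)/(d+1)<0$. It therefore exceeds $1$ for $t$ slightly below $1$, contradicting $\Lambda(\G)=\alpha$. Hence $c=m$.

Since this holds for every $m$, the element $1$ has infinite additive order in $\W/\mathfrak a$. The complex algebra $(\W/\mathfrak a)\otimes_{\Z}\mathbb C$ is therefore nonzero, and it contains a ring clique.
\end{proof}

\begin{corollary}\label{cor:div}
Let $\G$ be $\Theta$-universal, with $\Theta(\G)=\alpha(\G)$. Let $I_1,\dots,I_N$ be maximum independent sets, not necessarily distinct, and let $d(x)$ be the number of them that contain $x$. Then every positive integer $m$ that divides all the numbers $d(x)$ also divides $N$. In particular, if $\G$ is vertex-transitive on $n$ vertices, then $\alpha(\G)$ divides $n$.
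\end{corollary}

\begin{proof}
For $m\ge2$, take a ring clique in characteristic $m$. Summing its relations over $I_1,\dots,I_N$ gives $N\cdot1=\sum_xd(x)e_x=0$. For the last claim, take the images of one maximum independent set under all $N$ automorphisms. Then $d(x)=N\alpha(\G)/n$ for every $x$, and this number divides $N$ only if $\alpha(\G)\mid n$.
\end{proof}

\section{Kneser and $q$-Kneser graphs}\label{sec:kneser}

\begin{theorem}\label{thm:kneser}
For $\G=\K(n,r)$ with $n\ge2r$, the following are equivalent: $\G$ is $\Theta$-universal; $r\mid n$; $\Theta(\G)=\af(\G)$. Moreover, if $r\ge2$ and $n\equiv1\pmod r$, then
\begin{align*}
\Lambda(\G)=\af(\G)=\frac n{n-1}\,\Theta(\G).
\end{align*}
\end{theorem}

\begin{proof}
The $n$ families $I_i=\{A:i\in A\}$ are maximum independent sets, and each vertex lies in $r$ of them. If $\G$ is $\Theta$-universal, then $r\mid n$ by Theorem~\ref{thm:known} and Corollary~\ref{cor:div}. Since $\af(\G)=\binom nr/\lfloor n/r\rfloor$, the condition $r\mid n$ gives $\af(\G)=\Theta(\G)$, which in turn implies $\Theta$-universality.

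If $r\ge2$ and $n\equiv1\pmod r$, the same formula gives $\af(\G)=\frac n{n-1}\binom{n-1}{r-1}$. Theorem~\ref{thm:cut}, with any prime $p\mid r$, gives the matching lower bound on $\Lambda(\G)$.
\end{proof}

\begin{example}
The Petersen graph $\K(5,2)$ has $\alpha=\Theta=\vartheta=4$ and $\Lambda=5$. The graph $\K(10,4)$ also fails to be $\Theta$-universal. In this case every prime factor of $r$ divides $n$, and the obstruction used above lies in characteristic~$4$.
\end{example}

\begin{theorem}\label{thm:qkneser}
For $\G=\K_q(n,k)$ with $n\ge2k$, the following are equivalent: $\G$ is $\Theta$-universal; $k\mid n$; $\Theta(\G)=\af(\G)$. If $k\nmid n$, then
\begin{align}\label{eq:qgap}
\Lambda(\G)\ge\frac{q^n-1}{q^n-q}\,\Theta(\G).
\end{align}
\end{theorem}

\begin{proof}
Let $\gamma_j=(q^j-1)/(q-1)$. If $k\mid n$, identify $\F_q^n$ with a vector space over $\F_{q^k}$. Its one-dimensional subspaces over that field form a clique of size $\gamma_n/\gamma_k$. Hence $\af(\G)\le\gb nk\gamma_k/\gamma_n=\gb{n-1}{k-1}=\Theta(\G)$, and equality holds. It remains to prove \eqref{eq:qgap}.

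Let $k\nmid n$. There is a prime $p$ that divides $\gamma_k$ and not $\gamma_n$:
\begin{itemize}
\item If $k=2$, then $\gamma_n\equiv1\pmod{\gamma_2}$, and any prime factor of $\gamma_2$ works.
\item If $(q,k)=(2,6)$, take $p=3$ when $n$ is odd, and $p=7$ otherwise.
\item In all other cases, Zsigmondy's theorem \cite{Zsigmondy} gives a prime modulo which $q$ has order exactly $k$.
\end{itemize}
For each of the $\gamma_n$ one-dimensional subspaces of $\F_q^n$, the vertices containing it form an independent set of size $\Theta(\G)$. Each vertex lies in $\gamma_k$ of these sets. Theorem~\ref{thm:cut} gives $\Lambda(\G)\ge\gamma_n\Theta(\G)/(\gamma_n-1)$, which is \eqref{eq:qgap}.
\end{proof}

A Steiner system $S(s,r,n)$ is a family of $r$-subsets of $[n]$ that covers every $s$-subset exactly once. For fixed $r,s$ and sufficiently large $n$, it exists if and only if
\begin{align}\label{eq:design}
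\binom{r-i}{s-i}\ \text{ divides }\ \binom{n-i}{s-i}\qquad\text{for all }0\le i<s,
\end{align}
by Keevash's theorem \cite{Keevash,GKLO}.

\begin{theorem}\label{thm:steiner}
Fix $1\le s<r$, and let $\G=\K(n,r,s)$ with $n$ sufficiently large. The following are equivalent: $\G$ is $\Theta$-universal; a Steiner system $S(s,r,n)$ exists; $\Theta(\G)=\af(\G)$.
\end{theorem}

\begin{proof}
A Steiner system is a clique of size $\binom ns/\binom rs$. Its existence therefore gives $\af(\G)\le\binom nr\binom rs/\binom ns=\binom{n-s}{r-s}=\Theta(\G)$, and this implies $\Theta$-universality. Conversely, let $\G$ be $\Theta$-universal, and fix a subset of $[n]$ of size $i<s$. For each of the $\binom{n-i}{s-i}$ sets $Y$ of size $s$ that contain it, take the maximum independent set $\{A:Y\subseteq A\}$. Each vertex lies in $0$ or $\binom{r-i}{s-i}$ of these sets. Corollary~\ref{cor:div} gives \eqref{eq:design}.
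\end{proof}

\section{Paley graphs}\label{sec:paley}

For Paley graphs, Theorem~\ref{thm:ring} is applied to the strong square, and the multiplicative relations are used as well. Let $q$ be a power of an odd prime $p$, let $\Sq$ be the group of nonzero squares in $\F_q$, and let $\psi(x)=\exp(2\pi\mathrm i\,\mathrm{Tr}(x)/p)$. For a function $f$ from $\F_q$ to a complex vector space, write $\hat f(\eta)=\sum_xf(x)\psi(\eta x)$.

\begin{lemma}\label{lem:fourier}
Suppose that $q$ is an odd power of $p$. If $f$ vanishes on the nonsquares and $\hat f$ vanishes on a coset $\eta_0\Sq$ with $\eta_0\ne0$, then $f$ is constant on $\Sq$.
\end{lemma}

\begin{proof}
Let $\chi$ be a nontrivial character of $\Sq$, and put $g(\eta)=\sum_{s\in\Sq}\chi(s)\psi(\eta s)$. Then $g(0)=0$, and $g(\eta x)=\overline{\chi(x)}g(\eta)$ for $x\in\Sq$.

We claim that $g(\eta_0)\ne0$. Let $c$ be a nonsquare in $\F_p$. It remains a nonsquare in $\F_q$, since the extension has odd degree. The field of $p(q-1)$th roots of unity has an automorphism that fixes the $(q-1)$th roots and raises the $p$th roots to the power $c$. It maps $g(\eta_0)$ to $g(c\eta_0)$. Thus $g(\eta_0)=0$ would make $g$ vanish on both cosets of $\Sq$, and so everywhere. This is impossible for the Fourier transform of a nonzero function.

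Now
\begin{align*}
0=\sum_{s\in\Sq}\chi(s)\hat f(\eta_0s)=\sum_xf(x)g(\eta_0x)=g(\eta_0)\sum_{x\in\Sq}\overline{\chi(x)}f(x).
\end{align*}
So the last sum vanishes for every nontrivial $\chi$, and $f$ is constant on $\Sq$.
\end{proof}

\begin{theorem}\label{thm:paley}
For $\G=P(q)$, the following are equivalent: $\G$ is $\Theta$-universal; $q$ is a perfect square; $\Theta(\G)=\af(\G)$.
\end{theorem}

\begin{proof}
If $q$ is a perfect square, the subfield of order $\sqrt q$ is a clique, so $\af(\G)\le\sqrt q=\Theta(\G)$. It remains to show that $\G$ is not $\Theta$-universal for any other $q$.

Suppose that it is. For every nonsquare $a$ and every $b$, the line $\{(x,ax+b):x\in\F_q\}$ is an independent set in $\G^2$. Hence $q\le\alpha(\G^2)\le\Lambda(\G^2)\le\Lambda(\G)^2=q$. By Theorem~\ref{thm:ring}, $\G^2$ has a ring clique $(e_u)$ in a nonzero complex algebra.

Fix $u\in\F_q^2$, and put $\phi(x,y)=e_ue_{u+(x,y)}$. This vanishes if $x$ or $y$ is a nonsquare. The family of lines above is invariant under translation, so
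\begin{align}\label{eq:lines}
\sum_x\phi(x,ax+b)=e_u\qquad\text{for every nonsquare $a$ and every $b$}.
\end{align}
For $\zeta\ne0$, let $f_\zeta(x)=\sum_y\phi(x,y)\psi(\zeta y)$. By \eqref{eq:lines}, $\hat f_\zeta(-a\zeta)=\sum_b\psi(\zeta b)e_u=0$ for every nonsquare $a$. By Lemma~\ref{lem:fourier}, $f_\zeta$ is constant on $\Sq$. Thus, for $x,x'\in\Sq$, the function $y\mapsto\phi(x,y)-\phi(x',y)$ has no nonzero Fourier coefficient at any $\zeta\ne0$, and so it is constant. It vanishes on the nonsquares, which gives $\phi(x,y)=\phi(x',y)$ for all $y$.

A vertex $x\in\Sq$ is adjacent to only $(q-5)/4$ of the other $(q-3)/2$ vertices of $\Sq$. Choose $x'\in\Sq$ with $x'\not\simeq x$. Then
\begin{align*}
\phi(x,y)=\phi(x,y)\,e_{u+(x,y)}=\phi(x',y)\,e_{u+(x,y)}=e_u\,e_{u+(x',y)}\,e_{u+(x,y)}=0.
\end{align*}
Hence $\phi(x,y)=0$ for all $x\ne0$. Taking a nonsquare $b$ in \eqref{eq:lines} gives $e_u=\phi(0,b)=0$. This holds for every $u$, whereas the elements $e_u$ along a line add up to $1\ne0$, a contradiction.
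\end{proof}

\section{A necessary and sufficient condition for polynomials}\label{sec:main}

The preceding results give the following strengthening of \cite[Theorem~3.3]{LS}.

\begin{theorem}\label{thm:main}
Let each of $\G_1,\dots,\G_\ell$ be one of the following:
\begin{itemize}
\item a Kneser graph $\K(n,r)$ with $n\ge2r$, or a $q$-Kneser graph $\K_q(n,k)$ with $n\ge2k$;
\item a generalized Kneser graph $\K(n,r,s)$, with $n$ sufficiently large in terms of $r$ and $s$;
\item a Paley graph, a tadpole graph, or the complement of the line graph of a loopless multigraph.
\end{itemize}
Then \eqref{eq:poly} holds for every graph $\HH$ and every nonzero polynomial $h$ with nonnegative integer coefficients if and only if $\Theta(\G_i)=\af(\G_i)$ for every $i\in[\ell]$.
\end{theorem}

\begin{proof}
Sufficiency is \cite[Theorem~3.3]{LS}. For necessity, the polynomial $h(x_1,\dots,x_\ell,y)=x_iy$ shows that $\G_i$ is $\Theta$-universal. Then $\Theta(\G_i)=\af(\G_i)$ by Corollary~\ref{cor:nogap} or by one of Theorems~\ref{thm:kneser}--\ref{thm:steiner} and~\ref{thm:paley}.
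\end{proof}

\begin{corollary}
Let $\G$ be built from Kneser, $q$-Kneser, and Paley graphs by disjoint unions and strong products. Then $\G$ is $\Theta$-universal if and only if $\Theta(\G)=\af(\G)$.
\end{corollary}

\begin{proof}
Only necessity needs proof, and we use induction on the construction. The initial graphs are covered above. They satisfy $\Theta=\vartheta$, so $\Theta$ is additive and multiplicative on this class \cite[Theorem~3.2]{LS}. If $\G_1+\G_2$ is $\Theta$-universal, then for every $\HH$,
\begin{align*}
\Theta(\G_1\boxtimes\HH)+\Theta(\G_2\boxtimes\HH)\le\Theta\bigl((\G_1+\G_2)\boxtimes\HH\bigr)=\bigl(\Theta(\G_1)+\Theta(\G_2)\bigr)\Theta(\HH).
\end{align*}
If $\G_1\boxtimes\G_2$ is $\Theta$-universal, then
\begin{align*}
\Theta(\G_1\boxtimes\HH)\,\Theta(\G_2)\le\Theta(\G_1\boxtimes\G_2\boxtimes\HH)=\Theta(\G_1)\Theta(\G_2)\Theta(\HH),
\end{align*}
and likewise with the two factors exchanged. In either case $\G_1$ and $\G_2$ are $\Theta$-universal, so both satisfy $\Theta=\af$ by induction. The claim follows because $\af$ is additive and multiplicative.
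\end{proof}

\section{Outlook}\label{sec:outlook}

\begin{enumerate}
\item The converse of the Lavi--Sason condition is not proved here for arbitrary graphs, and neither is the identity $\Lambda=\af$. Theorem~\ref{thm:ring} applies to a power of a $\Theta$-universal graph only when that power attains the capacity.
\item Does $\Lambda(\G)=\alpha(\G)$ imply that an ordinary clique meets every maximum independent set? This would follow from the full converse. It asks for a commutative version of Theorem~\ref{thm:ring}.
\item For Kneser graphs, $\Lambda$ is determined above when $n\equiv0$ or $1\pmod r$. Its exact value is not determined for the other Kneser graphs, for $q$-Kneser graphs with $k\nmid n$, or for Paley graphs of nonsquare order greater than $5$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, The zero error capacity of a noisy channel, {\em IRE Trans. Inform. Theory}, 2 (1956), 8--19.
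\bibitem{Haemers} W. H. Haemers, On some problems of Lov\'asz concerning the Shannon capacity of a graph, {\em IEEE Trans. Inform. Theory}, 25 (1979), 231--232.
\bibitem{Alon} N. Alon, The Shannon capacity of a union, {\em Combinatorica}, 18 (1998), 301--310.
\bibitem{Schrijver23} A. Schrijver, On the Shannon capacity of sums and products of graphs, {\em Indag. Math.}, 34 (2023), 37--41.
\bibitem{WZ} A. Wigderson, J. Zuiddam, Asymptotic spectra: Theory, applications and extensions, preprint, 2023.
\bibitem{LS} N. Lavi, I. Sason, Advances in the Shannon capacity of graphs, {\em AIMS Mathematics}, 2026; arXiv:2509.24600.
\bibitem{Rosenfeld} M. Rosenfeld, On a problem of C. E. Shannon in graph theory, {\em Proc. Amer. Math. Soc.}, 18 (1967), 315--319.
\bibitem{Hales} R. S. Hales, Numerical invariants and the strong product of graphs, {\em J. Combin. Theory Ser. B}, 15 (1973), 146--155.
\bibitem{Acin} A. Ac\'in, R. Duan, D. E. Roberson, A. B. Sainz, A. Winter, A new property of the Lov\'asz number and duality relations between graph parameters, {\em Discrete Appl. Math.}, 216 (2017), 489--501.
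\bibitem{Chen} S. Chen, S. Chen, Z. Liang, S. Mao, J. Zuoning, Shannon capacity of finite graphs: From finite codes to product laws, arXiv:2612.24294, 2026.
\bibitem{Lovasz} L. Lov\'asz, On the Shannon capacity of a graph, {\em IEEE Trans. Inform. Theory}, 25 (1979), 1--7.
\bibitem{SU} E. R. Scheinerman, D. H. Ullman, {\em Fractional Graph Theory}, Dover, 2013.
\bibitem{Schrijver81} A. Schrijver, Association schemes and the Shannon capacity: Eberlein-polynomials and the Erd\H{o}s--Ko--Rado theorem, in: {\em Algebraic Methods in Graph Theory}, North-Holland, 1981, 671--688.
\bibitem{CFGLS} A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, L. A. Shepp, The Sperner capacity of linear and nonlinear codes for the cyclic triangle, {\em J. Algebraic Combin.}, 2 (1993), 31--48.
\bibitem{GKV} L. Gargano, J. K\"orner, U. Vaccaro, Sperner capacities, {\em Graphs Combin.}, 9 (1993), 31--46.
\bibitem{Li} Y. Li, Entanglement-assisted Shannon capacity can be smaller than the Lov\'asz theta function, arXiv:2612.15316, 2026.
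\bibitem{Edmonds} J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, {\em J. Res. Nat. Bur. Standards}, 69B (1965), 125--130.
\bibitem{HMPS} J. W. Helton, K. P. Meyer, V. I. Paulsen, M. Satriano, Algebras, synchronous games, and chromatic numbers of graphs, {\em New York J. Math.}, 25 (2019), 328--361.
\bibitem{BR} J. Berstel, C. Reutenauer, {\em Noncommutative Rational Series with Applications}, Cambridge University Press, 2011.
\bibitem{Kalman} R. E. Kalman, Mathematical description of linear dynamical systems, {\em J. SIAM Control Ser. A}, 1 (1963), 152--192.
\bibitem{Zsigmondy} K. Zsigmondy, Zur Theorie der Potenzreste, {\em Monatsh. Math. Phys.}, 3 (1892), 265--284.
\bibitem{Keevash} P. Keevash, The existence of designs, arXiv:1401.3665.
\bibitem{GKLO} S. Glock, D. K\"uhn, A. Lo, D. Osthus, The existence of designs via iterative absorption: Hypergraph $F$-designs for arbitrary $F$, {\em Mem. Amer. Math. Soc.}, 284 (2023), no.~1406.
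\end{thebibliography}
\end{document}
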